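\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Definition}{Definition}
\newtheorem{Problem}{Problem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\X}{\mathcal X}
\newcommand{\St}{\mathcal S}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\title{Event-Based Distributed Q-Learning with an Arbitrary Realizable Function Class: Nearly Tight Bounds on the Number of Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many messages actors must send to a central learner that computes the optimal $Q$ function of a Markov Decision Process (MDP), when the only structural knowledge is a finite class $\F$ containing $Q^*$. The actors share a clock and jointly cover all state-action pairs, and computation is unrestricted. Let $H=1/(1-\gamma)$. For deterministic MDPs we design triggers that transmit $\tilde O(H\log|\F|)$ transitions in total. For stochastic MDPs, with actors that know the transition laws of their own pairs, $O(H^2\log|\F|)$ events suffice at every accuracy. A variant that sends small weighted batches of transitions uses $\tilde O(H^2\log|\F|)$ bits in expectation. These bounds need no Bellman completeness and no bound on the eluder dimension. They do not depend on the number of actors, and they depend at most polylogarithmically on the number of states and actions. For worst-case classes and sufficiently many actors, both rates are optimal up to logarithmic factors among all protocols. In contrast, zero-sum games can require $\Omega(|\F|)$ events.
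\end{abstract}

\section{Introduction}
Large Reinforcement Learning (RL) systems separate acting from learning. Many actors explore copies of an environment and stream their experiences to a learner, which fits a $Q$ function from a parametric class \cite{nair,horgan}. Exploration is cheap in such systems, while transmitting and storing experiences is not. This raises the question of how much experience has to reach the learner.

Event-triggered control suggests that an agent should transmit only when a local error crosses a threshold \cite{tabuada}. Jarne Ornia and Mazo \cite{source} brought this idea to distributed Q-Learning, with the temporal difference (TD) error as the local signal. They posed the problem of designing rules that reduce communication and preserve convergence. Their analysis is tabular. For stochastic MDPs it relies on a conjectured stationarity property and gives a biased limit.

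Sharper guarantees exist under structural assumptions. For tabular federated Q-Learning \cite{woo}, Salgia and Chi \cite{salgia} obtain near-optimal sample complexity with $\tilde O(|\St||\A|H)$ bits per agent. Communication-efficient protocols are known for linear MDPs \cite{dubey,min,liang}. For general classes, the data can be sub-sampled under a Bellman closure condition, at a cost polynomial in the eluder dimension \cite{kong}. The eluder dimension also governs the guarantees of \cite{du} for deterministic systems.

The weakest natural assumption is \emph{realizability}, $Q^*\in\F$, and here the main known results are negative. A learner that chooses which pairs to sample may need exponentially many queries, even for linear classes \cite{weisz}. Offline learning may need a number of samples polynomial in $|\St|$ \cite{foster}, unless the data satisfy a strong coverage condition \cite{xie}. These results limit what can be learned from few \emph{observations}. They leave open what can be learned from few \emph{transmissions}, when actors observe much more than they send.

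\subsection{Main Contribution}
We show that, given collective coverage, realizability is enough for event-based learning, and we determine the worst-case cost up to logarithmic factors.

\begin{center}
\begin{tabular}{lll}
\hline
Setting & Events that suffice & Events needed\\
\hline
Deterministic MDP & $O(H\ln(4H^2/\epsilon)\ln|\F|)$ & $\Omega(H\ln|\F|)$\\
Stochastic MDP & $150H^2\ln|\F|$ & $\Omega(H^2\ln|\F|/\ln H)$\\
Turn-based zero-sum game & & $\Omega(|\F|)$\\
\hline
\end{tabular}
\end{center}

Here $\epsilon$ is the accuracy in the sup-norm. The upper bounds assume a common clock, unrestricted computation, and actors that jointly hold the exact transition law of every pair. The lower bounds hold for suitable classes and sufficiently many actors. They allow randomization and messages of any length. We also prove three extensions.
\begin{itemize}
\item In a stochastic MDP, an event need not carry a whole transition law. Batches of $O(\log(|\St||\A|))$ weighted transitions suffice, for an expected total of $\tilde O(H^2\log|\F|)$ bits.
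\item If realizability holds only up to a Bellman residual $\zeta$, the stochastic bounds hold at accuracy $512H^2\zeta$. Accuracy $H^2\zeta/3$ can require $\Omega(|\F|)$ events. The positive result covers empirical transition laws and classes of finite pseudo-dimension.
\item In a deterministic MDP, full coverage can be replaced by independent samples from a distribution with concentrability $C$. The error is then small on most of that distribution. The number of samples is independent of $|\St|$ and $|\A|$, and the number of events is also independent of $C$.
\end{itemize}

Our starting point is the halving algorithm \cite{littlestone} and its use in distributed supervised learning \cite{balcan}. Halving alone fails for Bellman equations, because each wrong candidate may be refuted only by a transition that refutes no other. We overcome this by using silence. If no trigger fires, the learner obtains an upper bound on $Q^*$, and can discard candidates without receiving evidence against them. For convex classes, cutting-plane methods \cite{vempala} offer another route, in which each event carries a whole constraint. Our bounds use no convexity.

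\section{Preliminaries}
We write $\|\cdot\|_\infty$ for the sup-norm, $e_i$ for a standard basis vector and $\one$ for the all-ones vector. Inequalities between functions are pointwise. The notation $\tilde O$ hides powers of the logarithms of $H$, $1/\epsilon$ and $|\St||\A|$.

\subsection{MDPs and Function Classes}
\begin{Definition}
An MDP consists of finite sets $\St$ and $\A$ of states and actions, a law $P_x$ on $\St$ and a reward $r(x)\in[-1,1]$ for each pair $x\in\X:=\St\times\A$, and a discount $\gamma\in(0,1)$. It is \emph{deterministic} if every $P_x$ is a point mass.
\end{Definition}
Put $H=1/(1-\gamma)$ and $n=|\X|+|\St|$. For $f:\X\to\mathbb R$, let $V_f(s)=\max_a f(s,a)$. A \emph{row} is a triple $u=(x,r,p)$, where $p$ is a law on $\St$. The TD error of $f$ on $u$ is
\[
\delta_u(f)=r+\gamma\,p\cdot V_f-f(x).
\]
The \emph{true row} at $x$ is $(x,r(x),P_x)$. In a deterministic MDP it is one observed transition. The optimal function $Q^*$ is the only function with zero TD error on all true rows.

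Any choice of one row per pair defines a Bellman operator $Tf(x)=r+\gamma\,p\cdot V_f$. Since $\max(TQ-TU)\le\gamma\max(Q-U)$, for constants $c_1,c_2$ we have
\begin{equation}\label{eq:comp}
Q\le TQ+c_1\ \text{ and }\ TU\le U+c_2\quad\Longrightarrow\quad Q-U\le H(c_1+c_2).
\end{equation}
Throughout, $\F\subset[-H,H]^{\X}$ is a finite class with $|\F|\ge2$, known to everyone. Its elements are called \emph{candidates}.

\subsection{Distributed Q-Learning}
\begin{Definition}\label{def:prot}
A \emph{protocol} involves a learner and $N$ actors that hold rows and share a clock. In each time slot an actor either stays silent or sends a message to the learner, based on its rows, the earlier messages and random bits. Each such message is an \emph{event}, and the learner relays it to all actors. At the end, the learner outputs a function $\hat Q$.
\end{Definition}
As in \cite{source}, we count transmissions from actors to the learner. The downlink carries one broadcast per event, which lets every actor reproduce the learner's state.

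\section{Problem Definition}
\begin{Problem}
Given $\F$ with $Q^*\in\F$, find the smallest number of events that lets the learner compute $Q^*$ to accuracy $\epsilon$.
\end{Problem}
It matters that the actors decide when to speak. Take a state with $|\F|$ actions that all end the episode, exactly one of which is rewarded. A learner that requests the rows of chosen pairs needs $\Omega(|\F|)$ of them, while one event suffices. The question is whether a comparable saving exists for every class and every MDP.

\section{Efficient Learning with Realizable Classes}
\subsection{Event Based Communication}
Our protocols run in \emph{rounds}. Each round has a \emph{trigger}, which is a test applied to a single row, and a deadline known to all. The actors test rows one at a time. The first row that fires causes an event and ends the round. If nothing fires before the deadline, the round is \emph{silent}. No actor has to combine information from different pairs.

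\begin{Assumption}[Collective coverage]\label{as:cov}
In every silent round, a row has been tested at each pair $x\in\X$.
\end{Assumption}
The assignment of pairs to actors and the order of the tests are arbitrary, and may change between rounds.

\subsection{Deterministic MDPs}
Fix $\epsilon\in(0,H]$ and put
\[
\theta=\frac{\epsilon}{2H},\qquad L=\lceil H\ln(4H^2/\epsilon)\rceil,\qquad J=\lfloor4L\ln|\F|\rfloor+1 .
\]
\textbf{Protocol D.} Start from $\G=\F$ and repeat the steps below. If $\G$ becomes empty, stop with an arbitrary output.
\begin{enumerate}
\item Let $m(x)$ be a median of the values $f(x)$, $f\in\G$.
\item \emph{Round I.} A transition $u=(x,r,s')$ fires if $\delta_u(f)\ne0$ for at least a fraction $1/(4L)$ of $\G$. On an event, the actor sends $u$, those candidates are deleted, and the protocol returns to step 1.
\item \emph{Round II.} A transition fires if $V_f(s')>V_m(s')+\theta$ for at least a quarter of $\G$. On an event, the actor sends it, those candidates are deleted, and the protocol returns to step 1.
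\item If both rounds were silent, output $\hat Q=m$.
\end{enumerate}
The candidates deleted in Round II may have zero TD error on every transmitted transition. Their deletion is justified by the silence of Round I.

Assumption~\ref{as:cov} can be replaced by a standard sampling condition \cite{munos}. A law $\nu$ on $\X$ has \emph{concentrability} $C$ if, for every policy $\pi:\St\to\A$, the path that starts at $x_0\sim\nu$ and then follows $\pi$ satisfies $\Pr[x_t\in\B]\le C\nu(\B)$ for all $t\ge0$ and $\B\subset\X$.

\begin{Theorem}\label{th:det}
Let the MDP be deterministic, let the actors test true transitions, and let $Q^*\in\F$. Protocol D has at most $J$ events, each carrying one transition.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:cov}, $\|\hat Q-Q^*\|_\infty\le\epsilon$.
\item[(b)] Suppose instead that the tested pairs are independent draws from an unknown law $\nu$ with known concentrability $C$, and let $\alpha\in(0,1)$. There are deadlines under which at most $\operatorname{poly}(C,L,\ln|\F|,1/\alpha)$ pairs are drawn and, with probability at least $1-\alpha$,
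\[
\nu\{x:|\hat Q(x)-Q^*(x)|>\epsilon\}\le\alpha .
\]
\end{enumerate}
\end{Theorem}
\begin{proof}In Appendix~\ref{apx}.\end{proof}

\subsection{Stochastic MDPs}
We now allow general rows, which may be inexact and may differ between rounds.
\begin{Assumption}[Realizability up to $\zeta$]\label{as:real}
There is $f^\circ\in\F$ with $|\delta_u(f^\circ)|\le\zeta$ for every tested row $u$.
\end{Assumption}
For true rows and $Q^*\in\F$, this holds with $f^\circ=Q^*$ and $\zeta=0$.

The learner keeps a law $\mu$ on $\F$ and a scale $\Delta$, with the invariant
\begin{equation}\label{eq:inv}
f^\circ\in\supp\mu,\qquad \|f-f'\|_\infty\le\Delta\quad\text{for all }f,f'\in\supp\mu .
\end{equation}
In this subsection we set
\[
\beta=\frac1{64H},\qquad \rho=\frac\Delta H,\qquad \theta=4\beta\Delta=\frac{\Delta}{16H}.
\]
Let $\bar Q=\E_\mu f$ and $\bar V=\E_\mu V_f$. To each pair and each state we attach a centred function of the candidate:
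\[
z_x(f)=f(x)-\bar Q(x),\qquad z_s(f)=\gamma\big(V_f(s)-\bar V(s)\big).
\]
These are $n$ points of the Euclidean space $L^2(\mu)$, whose norm we write $\|\cdot\|$. By \eqref{eq:inv}, $|z_i|\le\Delta$ and $\|z_i\|\le\Delta/2$.

A \emph{bonus} is a vector $\varphi$ indexed by $\X\cup\St$ with $\min_i\varphi_i=0$ and $|\varphi_i-\varphi_j|\le\|z_i-z_j\|$. In particular $0\le\varphi\le\Delta$. For a row $u=(x,r,p)$, define
\[
b_u=\E_\mu\delta_u=r+\gamma\,p\cdot\bar V-\bar Q(x),\qquad \psi_u=\varphi_x-\sum_s p(s)\varphi_s .
\]
The trigger is a threshold on the mean TD error:
\begin{equation}\label{eq:trig}
u\text{ fires}\iff b_u>\beta(\psi_u+\rho)\ \text{ or }\ b_u<-\theta .
\end{equation}
If an event may carry a whole row, $\varphi=0$ is enough. Short messages are harder to obtain. The signal $b_u$ can be of order $\Delta/H^2$, while a sampled successor adds noise of order $\Delta$. The next lemma gives a bonus that controls this noise outside a subspace of logarithmic dimension, for all rows at once.

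\begin{Lemma}\label{lem:geo}
Let $z_1,\dots,z_n$, $n\ge2$, be points of a finite-dimensional Euclidean space, and let $R=\sqrt{2\ln n}$. There are numbers $\varphi_i$ with minimum $0$, vectors $v_i$ with $\|v_i\|\le1$, and subspaces $W_i$ of dimension at most $4\ln n$, such that for all $i,j$,
\begin{equation}\label{eq:geo}
\dist(z_j-z_i,W_i)\le2R\big(\varphi_i-\varphi_j+\langle v_i,z_i-z_j\rangle\big).
\end{equation}
In particular, $|\varphi_i-\varphi_j|\le\|z_i-z_j\|$.
\end{Lemma}
\begin{proof}In Appendix~\ref{apx}.\end{proof}
The proof uses a power diagram whose cells have balanced Gaussian measure. Such diagrams go back to Aurenhammer, Hoffmann and Aronov \cite{aha}. A related balancing idea appears in the fixed point algorithm of Chen, Li and Yannakakis \cite{cly}.

The next two lemmas describe what the learner gains from silence and from an event. Both assume \eqref{eq:inv} and Assumption~\ref{as:real} with $\zeta\le\beta\rho/8$.

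\begin{Lemma}\label{lem:sil}
Let $\varphi$ be any bonus, let Assumption~\ref{as:cov} hold, and suppose that a round with trigger \eqref{eq:trig} is silent. Put
\[
\mathcal E=\{f: f(x)>\bar Q(x)+\theta\text{ for some }x\}.
\]
Then $f^\circ\notin\mathcal E$. If moreover $\mu(\mathcal E)\le1/(16H)$, then $f^\circ\ge\bar Q-\Delta/4$.
\end{Lemma}
\begin{proof}In Appendix~\ref{apx}.\end{proof}

\begin{Lemma}\label{lem:ev}
Let $\varphi$ be the bonus of Lemma~\ref{lem:geo}, let $K=16R(1+4\ln n)$, and suppose that $u=(x,r,p)$ fires. The actor can draw a random message consisting of $x$, $O(\ln n)$ states from $\supp p$, and $O(\ln n)$ numbers of $O(\ln(nH))$ bits each. The message determines a function $\ell:\supp\mu\to\mathbb R$ with
\[
\E\Big[\ell(f^\circ)+\ln\E_\mu e^{-\ell}\Big]\le-\frac1{64K^4H^2},
\]
where the outer expectation is over the draw.
\end{Lemma}
\begin{proof}In Appendix~\ref{apx}.\end{proof}
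The message combines recentring, as in variance-reduced Q-Learning \cite{wainwright}, with a barycentric spanner \cite{ak}.

\medskip\noindent
\textbf{Protocol S.} Start with $\mu$ uniform and $\Delta=2H$. While $\Delta>\epsilon$, run a round with trigger \eqref{eq:trig}, update as follows, and renormalize $\mu$.
\begin{itemize}
\item \emph{Event, row version} ($\varphi=0$). The actor sends $u$. Delete every $f$ with $|\delta_u(f)|>\beta\rho/8$.
\item \emph{Event, batch version} ($\varphi$ from Lemma~\ref{lem:geo}). The actor sends the message of Lemma~\ref{lem:ev}, drawn with fresh randomness. Multiply $\mu(f)$ by $e^{-\ell(f)}$.
\item \emph{Silence.} Delete $\mathcal E$. If its mass was at most $1/(16H)$, also delete every $f$ that violates $f\ge\bar Q-\Delta/4$, and then halve $\Delta$. Both deletions use the $\bar Q$ of the silent round.
\end{itemize}
When $\Delta\le\epsilon$, output any $\hat Q\in\supp\mu$.

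\begin{Theorem}\label{th:sto}
Let Assumptions~\ref{as:cov} and~\ref{as:real} hold, and let $\epsilon\in(0,H]$ satisfy $\epsilon\ge512H^2\zeta$. Protocol S stops almost surely, and its output satisfies $\|\hat Q-f^\circ\|_\infty\le\epsilon$.
\begin{enumerate}
\item[(a)] The row version has at most $150H^2\ln|\F|$ events.
\item[(b)] The batch version has $O(H^2\ln|\F|\,\ln^6n)$ events in expectation. Each carries $O(\ln n)$ weighted transitions and takes $O(\ln n\,\ln(nH))$ bits.
\end{enumerate}
In both versions, the expected number of silent rounds is at most $16H\ln|\F|+\lceil\log_2(2H/\epsilon)\rceil$.
\end{Theorem}
\begin{proof}In Appendix~\ref{apx}.\end{proof}

\begin{Corollary}\label{cor}
Let $Q^*$ belong to a known, possibly infinite, class of functions $\X\to[-H,H]$ with pseudo-dimension $d\ge1$. Let $\epsilon,\alpha\in(0,1)$. There is $n_0=O(H^6\epsilon^{-2}\ln(Nn/\alpha))$ with the following property. Suppose that the actors explore until each pair has been visited $n_0$ times by at least one of them. With probability at least $1-\alpha$ over the data, the batch version, run on a finite cover of the class, returns $Q^*$ to accuracy $\epsilon$ using $\tilde O(dH^2)$ bits in expectation.
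\end{Corollary}
\begin{proof}In Appendix~\ref{apx}.\end{proof}

\begin{Remark}
The two factors of $H$ have different sources. A TD threshold $\tau$ certifies an upper bound on $Q^*$ with error $H\tau$. Each candidate can still overestimate its own preferred actions by this amount, and the maximum over actions accumulates these errors to $H^2\tau$. The next section turns this mechanism into a lower bound.
\end{Remark}

\section{Hard Instances}
Consider $M$ candidates $f_g$, indexed by $g\in\mathbb Z_M$. A \emph{fork with endpoints $i\ne j$} is a pair with two possible rows. One row gives non-zero TD error only to $f_i$, and the other only to $f_j$. Each fork is held by a separate actor, and the rows of all other pairs are public.

The \emph{planted instance} is drawn as follows. Choose $g$ uniformly. At a fork with endpoint $g$, use the row that $f_g$ satisfies. At every other fork, choose a row by an independent fair coin.

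\begin{Lemma}\label{lem:fork}
Let $M\ge20$. In any protocol that finds $g$ with probability at least $2/3$ on the planted instance, the actors holding forks cause at least $M/96$ events in expectation.
\end{Lemma}
\begin{proof}In Appendix~\ref{apx}.\end{proof}

It remains to see how many candidates can be made consistent with such a structure. We reach order $H\ln H$ in deterministic MDPs, order $H^2$ in stochastic MDPs, and any number in games. In a \emph{turn-based zero-sum game}, $V_f(s)$ is defined as $\min_a f(s,a)$ at a designated set of states.

\begin{Theorem}\label{th:low}
Let $H\ge20$. In each case below there are a class $\F$, a family of instances, and a fixed assignment of all true rows to actors. Every protocol that achieves $\|\hat Q-Q^*\|_\infty\le\epsilon$ with probability at least $2/3$ on each instance needs the stated expected number of events on some instance.
\begin{enumerate}
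\item[(a)] Stochastic MDPs with $Q^*\in\F$ and $\epsilon<H/4$: $\Omega(H^2\ln|\F|/\ln H)$ events.
\item[(b)] Deterministic MDPs with $Q^*\in\F$ and $\epsilon<H/4$: $\Omega(H\ln|\F|)$ events.
\item[(c)] Deterministic turn-based zero-sum games with $Q^*\in\F$ and $\epsilon<1/2$: $|\F|/96$ events.
\item[(d)] Deterministic MDPs satisfying Assumption~\ref{as:real}, for any given $\zeta\in(0,1/H]$ and $\epsilon\le H^2\zeta/3$: $|\F|/96$ events.
\end{enumerate}
In (a) and (b), for every integer $d\ge1$ one can take $\ln|\F|=\Theta(d\ln H)$, with $n$ and $N$ at most $d\cdot\operatorname{poly}(H)$. In (c) and (d), $|\F|$ can be any integer at least $20$.
\end{Theorem}
\begin{proof}In Appendix~\ref{apx}.\end{proof}

The instances in (a) are small enough that the factors $\ln n$ in Theorem~\ref{th:sto}(b) are logarithmic in $H$ and $\ln|\F|$. On them, the batch version sends nearly as few \emph{bits} as any protocol sends \emph{messages}.

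\section{Discussion}
Given collective coverage, the number of events needed to learn $Q^*$ is at most logarithmic in the size of the class. Up to logarithmic factors, its worst-case dependence on the horizon is linear for deterministic MDPs and quadratic for stochastic ones. No such guarantee holds for competitive games, or at accuracies much finer than $H^2\zeta$.

These results concern communication. The protocols manipulate all of $\F$, and we do not claim that they are computationally efficient. They need deadlines, since they draw conclusions from silence. The sample size in Corollary~\ref{cor} is required at every pair and has not been optimized. Our triggers also differ from the running-average trigger of \cite{source}, whose behaviour we do not analyse.

Three questions remain. The first is whether the protocols can be implemented with a regression oracle for $\F$. The second is the cost of learning without deadlines. The third is the optimal number of bits when there are few actors, since our lower bounds use many.

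\appendix
\section{Technical Proofs}\label{apx}

\begin{proof}[Proof of Theorem~\ref{th:det}]
Each event deletes at least a fraction $1/(4L)$ of $\G$. After $t$ events, $|\G|\le|\F|e^{-t/(4L)}$. Hence there are at most $J$ passes through the loop, and at most $J$ events.

Fix one pass. Let $\B_1$ and $\B_2$ be the sets of pairs whose transitions would fire in Rounds I and II. Note that $2H\gamma^L\le\theta$. We prove three facts.

\emph{(i) If the $Q^*$-greedy path $x_0=x,x_1,\dots$ avoids $\B_1$ at times $0,\dots,L-1$, then $Q^*(x)\le m(x)+\theta$.}
Fewer than a quarter of the candidates in $\G$ have a non-zero TD error at one of these times. At least half have $f(x)\le m(x)$. Take $f$ with $f(x)\le m(x)$ and no such error. With $x_t=(s_t,a_t)$ and $t<L$,
\[
(f-Q^*)(x_t)=\gamma(V_f-V_{Q^*})(s_{t+1})\ge\gamma(f-Q^*)(x_{t+1}).
\]
So $(f-Q^*)(x)\ge-2H\gamma^L\ge-\theta$.

\emph{(ii) If the $m$-greedy path from $x$ avoids $\B_1\cup\B_2$ at times $0,\dots,L-1$, then $m(x)\le Q^*(x)+\epsilon$.}
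Fix $t<L$. At least half of $\G$ has $f(x_t)\ge m(x_t)$. Fewer than a quarter have a non-zero TD error at $x_t$, and fewer than a quarter have $V_f(s_{t+1})>V_m(s_{t+1})+\theta$. A candidate in the first group and in neither of the others gives
\[
m(x_t)\le r(x_t)+\gamma\,m(x_{t+1})+\theta .
\]
Since $Q^*(x_t)\ge r(x_t)+\gamma Q^*(x_{t+1})$, iteration gives $(m-Q^*)(x)\le H\theta+2H\gamma^L\le\epsilon$.

\emph{(iii) Round I never deletes $Q^*$. An event at $x$ in Round II does not delete it if the $Q^*$-greedy path from $x$ avoids $\B_1$ at times $1,\dots,L$.}
The first statement is the Bellman equation. For the second, (i) applied at $x_1$ gives $V_{Q^*}(s_1)=Q^*(x_1)\le V_m(s_1)+\theta$.

For (a), silence in Round I means $\B_1=\emptyset$, and silence in Round II means $\B_2=\emptyset$. By (iii), $Q^*$ is never deleted, so the protocol ends at step 4. Facts (i) and (ii) give the error bound.

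For (b), let Rounds I and II test at most $n_1$ and $n_2$ fresh draws, where
\[
p_2=\frac{\alpha}{3LC},\quad n_2=\Big\lceil\frac{\ln(4J/\alpha)}{p_2}\Big\rceil,\quad p_1=\frac{p_2}{Jn_2},\quad n_1=\Big\lceil\frac{\ln(4J/\alpha)}{p_1}\Big\rceil .
\]
The total number of draws is at most $J(n_1+n_2)$. A round with $\nu(\B_i)>p_i$ is silent with probability at most $\alpha/(4J)$. So, except with probability $\alpha/2$, every silent round has $\nu(\B_i)\le p_i$.

If $\nu(\B_1)\le p_1$, a draw in Round II violates the condition of (iii) with probability at most $LCp_1$. Summed over all such draws, this is at most $Jn_2LCp_1=\alpha/3$. Outside these two failure events, $Q^*$ survives and the protocol ends at step 4. In the last pass, a pair $x\sim\nu$ violates the hypothesis of (i) or (ii) with probability at most $LC(2p_1+p_2)\le\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:geo}]
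We use two classical facts. An affine real function of a random vector with log-concave density is constant or has a log-concave density \cite{prekopa}. A non-negative random variable $Y$ with log-concave density satisfies $\E Y^2\le2(\E Y)^2$, so its standard deviation is at most its mean \cite{kpb}.

Let $\omega$ be a standard Gaussian vector, and for $h\in\mathbb R^n$ put
\[
\Psi(h)=\E\max_j\big(h_j+\langle z_j,\omega\rangle\big)-\frac1n\sum_jh_j .
\]
This function is continuous and unchanged by adding a constant to all coordinates. Moreover,
\[
\Psi(h)\ge\max_jh_j-\frac1n\sum_jh_j\ge\frac{\max h-\min h}{n}.
\]
It therefore has a minimizer $h$ with $\min h=0$.

Let $C_i$ be the convex set of $\omega$ for which index $i$ attains the maximum, ties included. By dominated convergence, the right derivative of $\Psi$ in direction $e_i$ is $\Pr[\omega\in C_i]-1/n$. This is non-negative at a minimizer, so $\Pr[\omega\in C_i]\ge1/n$.

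Let $\omega_i$ have the law of $\omega$ conditioned on $C_i$. Its density is log-concave, and its relative entropy with respect to the standard Gaussian is at most $\ln n$. Let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of its covariance. Gaussians maximize entropy for a given covariance, so
\[
\frac12\|\E\omega_i\|^2+\frac12\sum_k(\lambda_k-1-\ln\lambda_k)\le\ln n .
\]
All terms are non-negative. Thus $v_i:=\E\omega_i/R$ has norm at most $1$. Each eigenvalue below $1/4$ contributes more than $1/4$ to the left side. The span $W_i$ of the corresponding eigenvectors therefore has dimension at most $4\ln n$.

By the definition of $C_i$, the variable $Y=h_i-h_j+\langle z_i-z_j,\omega_i\rangle$ is non-negative. Its standard deviation is at least $\frac12\dist(z_j-z_i,W_i)$ and at most $\E Y$. With $\varphi=h/R$, this is \eqref{eq:geo}. The right side of \eqref{eq:geo} is non-negative, which gives $\varphi_j-\varphi_i\le\|z_i-z_j\|$.
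\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sil}]
Choose one tested row at each pair, and let $T$ be the resulting operator. Then $|Tf^\circ-f^\circ|\le\zeta$. Put $U(x)=\bar Q(x)+\beta\varphi_x$.

Fix $(s,a)$ and let $Y(f)=V_f(s)-f(s,a)$. This variable is non-negative, and its range on $\supp\mu$ has length at most $2\Delta$. With $\bar Y=\E_\mu Y$, it follows that
\[
\|Y-\bar Y\|^2\le\E_\mu(Y-\min Y)^2\le2\Delta\bar Y .
\]
Also $z_s-z_{(s,a)}=\gamma(Y-\bar Y)-(1-\gamma)z_{(s,a)}$. Using $\beta\sqrt{2\Delta\bar Y}\le\bar Y+\beta^2\Delta/2$, we get
\[
\beta(\varphi_{(s,a)}-\varphi_s)\le\gamma\beta\sqrt{2\Delta\bar Y}+\frac{\beta\rho}2\le\gamma\bar Y+\beta\rho .
\]
Since $\bar Q(s,a)=\bar V(s)-\bar Y$ and $\varphi\ge0$, this gives $\gamma U(s,a)\le\gamma\bar V(s)+\beta\varphi_s+\beta\rho$ for every $a$. The chosen row $u$ at $x$ did not fire, so
\[
TU(x)\le\bar Q(x)+b_u+\beta\sum_sp(s)\varphi_s+\beta\rho\le U(x)+2\beta\rho .
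\]
By \eqref{eq:comp}, $f^\circ\le U+H(2\beta\rho+\zeta)\le U+3\beta\Delta\le\bar Q+\theta$. Hence $f^\circ\notin\mathcal E$.

Now let $\mu(\mathcal E)\le1/(16H)=\theta/\Delta$. Candidates outside $\mathcal E$ satisfy $V_f\le V_{\bar Q}+\theta$, and all candidates in $\supp\mu$ satisfy $V_f\le V_{\bar Q}+\Delta$. So $\bar V\le V_{\bar Q}+2\theta$. Silence gives $b_u\ge-\theta$, and therefore $\bar Q\le T\bar Q+3\theta$. By \eqref{eq:comp},
\[
\bar Q-f^\circ\le H(3\theta+\zeta)\le4H\theta=\Delta/4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ev}]
We drop the subscript $u$ and view $\delta$ as an element of $L^2(\mu)$. By \eqref{eq:inv}, $|\delta|\le2\Delta+\zeta\le3\Delta$. Put $y_s=z_s-z_x$, so that
\[
\delta=b+\sum_sp(s)y_s,\qquad|y_s|\le2\Delta,\qquad\|y_s\|\le\Delta,\qquad\E_\mu y_s=0 .
\]
Let $\kappa=\|\delta-b\|$, $d_s=\dist(y_s,W_x)$ and $\bar d=\sum_sp(s)d_s$. Averaging \eqref{eq:geo} over $p$ gives
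\[
0\le\bar d\le2R\big(\psi-\langle v_x,\delta-b\rangle\big)\le2R(\psi+\kappa).
\]
Hence $\sigma:=\psi+\kappa+\rho$ satisfies $\rho\le\sigma\le3\Delta$ and $\bar d\le2R\sigma$.

\emph{Step 1: a sparse unbiased estimate of $\delta$.}
On $\supp p$, define the law $q(s)=\frac12p(s)(1+d_s/\bar d)$, or $q=p$ if $\bar d=0$. Put $\tilde y_s=y_s\,p(s)/q(s)$. Then $|\tilde y_s|\le4\Delta$ and $\dist(\tilde y_s,W_x)\le2\bar d$.

Let $\Pi$ be the orthogonal projection onto $W_x$. Among the vectors $\Pi\tilde y_s$, choose a basis $\Pi\tilde y_{s_1},\dots,\Pi\tilde y_{s_k}$ of their span with maximal volume. Then $k\le4\ln n$. By Cramer's rule,
\[
\Pi\tilde y_s=\sum_jc_j(s)\,\Pi\tilde y_{s_j}\qquad\text{with }|c_j(s)|\le1 .
\]
The remainder $w_s=\tilde y_s-\sum_jc_j(s)\tilde y_{s_j}$ is orthogonal to $W_x$. So $\|w_s\|=\dist(w_s,W_x)\le2(k+1)\bar d$.

Let $\bar c_j=\sum_sq(s)c_j(s)$. Draw $s\sim q$ and set
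\[
\xi=b+\tilde y_s+\sum_j\big(\bar c_j-c_j(s)\big)\tilde y_{s_j}.
\]
Then $\xi-\delta=w_s-\E w_s$. Since $K\ge16R(k+1)$ and $R\ge1$,
\begin{equation}\label{eq:est}
\E\xi=\delta,\qquad\E_\mu\xi=b,\qquad\E\|\xi-\delta\|^2\le\frac{K^2\sigma^2}{16},\qquad|\xi|,\,|\xi-b|\le K\Delta .
\end{equation}
Write $\Gamma=\E[\ell(f^\circ)+\ln\E_\mu e^{-\ell}]$. We use $e^{-t}\le1-t+t^2$ for $|t|\le1$, and $K\ge64$.

\emph{Step 2: the case $\kappa\le\sigma/2$.}
Here $\psi+\rho\ge\sigma/2$, and also $\theta=4\beta\Delta\ge\beta\sigma/2$. Either branch of \eqref{eq:trig} thus gives $|b|\ge\beta\sigma/2$. Take
\[
\ell=\lambda\xi,\qquad\lambda=\frac{\beta\operatorname{sign}(b)}{4K^2\sigma}.
\]
We have $|\lambda(\xi-b)|\le\beta H/(4K)\le1$. Therefore $\ln\E_\mu e^{-\ell}\le-\lambda b+\lambda^2\|\xi-b\|^2$. By \eqref{eq:est},
\[
\E\|\xi-b\|^2=\kappa^2+\E\|\xi-\delta\|^2\le K^2\sigma^2 .
\]
Finally $\E\ell(f^\circ)\le|\lambda|\zeta$, and $\zeta\le\beta\sigma/8$. Together,
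\[
\Gamma\le-\frac{\beta^2}{8K^2}+\frac{\beta^2}{16K^2}+\frac{\beta^2}{32K^2}=-\frac{\beta^2}{32K^2}\le-\frac1{32K^4H^2}.
\]

\emph{Step 3: the case $\kappa>\sigma/2$.}
Now $\|\delta\|^2\ge\kappa^2>\sigma^2/4\ge\rho^2/4$. Draw two independent copies $\xi,\xi'$ and take
\[
\ell=\lambda\xi\xi',\qquad\lambda=\frac1{2K^4\Delta^2}.
\]
Then $|\ell|\le1$ and $\E\ell=\lambda\delta^2$. By \eqref{eq:est},
\[
\E\,\E_\mu\ell^2\le\lambda^2K^2\Delta^2\Big(\|\delta\|^2+\frac{K^2\sigma^2}{16}\Big)\le\lambda^2K^4\Delta^2\|\delta\|^2=\frac\lambda2\|\delta\|^2 .
\]
Since $\ln\E_\mu e^{-\ell}\le-\E_\mu\ell+\E_\mu\ell^2$ and $\zeta\le\rho/4$,
\[
\Gamma\le\lambda\zeta^2-\frac\lambda2\|\delta\|^2\le-\frac{\lambda\rho^2}{16}=-\frac1{32K^4H^2}.
\]

\emph{Step 4: the message.}
The learner knows all the functions $z_i$. The actor sends the case, the pair $x$, and the at most $k+2$ states used. It also sends the coefficients of the corresponding $y_s$, the number $b/\Delta$, and $\lambda\Delta$ (Step 2) or $\lambda\Delta^2$ (Step 3). All these numbers have absolute value at most $4$.

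The value $\ell(f)$ is a polynomial of degree at most three in these numbers, with $O(\ln^2n)$ terms and bounded coefficients. Rounding them to $O(\ln(nH))$ bits therefore changes $\ell$ by at most $1/(128K^4H^2)$ uniformly. This changes $\Gamma$ by at most $1/(64K^4H^2)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sto}]
While the loop runs, $\zeta\le\Delta/(512H^2)=\beta\rho/8$. The invariant \eqref{eq:inv} holds initially. No event deletes $f^\circ$, and by Lemma~\ref{lem:sil} no silent round does. When $\Delta$ is halved, all remaining candidates lie between $\bar Q-\Delta/4$ and $\bar Q+\theta$, and $\Delta/4+\theta\le\Delta/2$. So the invariant is preserved, and the output is within $\epsilon$ of $f^\circ$.

Consider the potential $\Phi=\ln(1/\mu(f^\circ))\ge0$, which starts at $\ln|\F|$. Deleting a set of mass $t$ decreases $\Phi$ by at least $t$. Hence silent rounds never increase $\Phi$, and those that do not halve $\Delta$ decrease it by at least $1/(16H)$. At most $\lceil\log_2(2H/\epsilon)\rceil$ rounds halve $\Delta$.

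In the row version, a row that fires has $|b_u|>\beta\rho$. On $\supp\mu$ we have $|\delta_u|\le2\Delta+\beta\rho/8$. The deleted mass $t$ therefore satisfies $\beta\rho<\beta\rho/8+2\Delta t$. This gives $t>7/(1024H^2)>1/(150H^2)$, and (a) follows.

In the batch version, an event changes $\Phi$ by $\ell(f^\circ)+\ln\E_\mu e^{-\ell}$. Given the past and the row that fired, this has expectation at most $-1/(64K^4H^2)$ by Lemma~\ref{lem:ev}. Sum over the first $t$ rounds, use $\Phi\ge0$, and let $t\to\infty$. The expected number of events is then at most $64K^4H^2\ln|\F|$, and $K^4=O(\ln^6n)$.

The same summation bounds the expected number of silent rounds in both versions. In particular, the protocol stops almost surely.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Put $\zeta=\epsilon/(1024H^2)$. A class of pseudo-dimension $d$ on at most $n$ points, with values in $[-H,H]$, has a sup-norm cover of radius $t\le1$ whose size has logarithm $O(d\ln(nH/t))$ \cite[Theorem 12.2]{ab}. Let $\F$ be such a cover with $t=\zeta/4$, and let $f^\circ\in\F$ be within $\zeta/4$ of $Q^*$.

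Take $n_0=\lceil8H^2\zeta^{-2}\ln(2Nn/\alpha)\rceil$. At each pair that it has visited $n_0$ times, an actor forms the empirical row of its first $n_0$ successors. These successors can be realized as the start of an independent sequence with law $P_x$, drawn in advance for that actor and pair. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$ all these rows satisfy $|\delta_u(Q^*)|\le\zeta/2$. They then satisfy $|\delta_u(f^\circ)|\le\zeta$.

Assumption~\ref{as:cov} holds if the actors test their stored rows in turn. Apply Theorem~\ref{th:sto} with accuracy $\epsilon/2$. The output is within $\epsilon/2+\zeta/4\le\epsilon$ of $Q^*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fork}]
Only events of actors holding forks are counted. Fix an integer $k\ge0$ and all random bits of the protocol. Order simultaneous decisions by the index of the actor.

In the \emph{null instance}, every fork is decided by a fair coin, independently of $g$. The planted instance is obtained from it by overwriting the forks with endpoint $g$. Run the protocol on the null instance until it ends or has had $k+1$ events.

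Call an actor \emph{exposed} from the first decision at which, given the history, it would speak for at least one of its two possible rows. Until then its coin has not affected the run. Each exposure therefore causes an event with conditional probability at least $1/2$. So the expected number of exposed actors is at most $2(k+1)$.

The null run is independent of $g$, and each fork has two endpoints. Thus $g$ is an endpoint of an exposed fork with probability at most $4(k+1)/M$. If it is not, the null and planted runs agree up to the stopping time. The null run outputs $g$ with probability at most $1/M$. Averaging over the random bits, we obtain for the planted run
\[
\Pr[\text{the output is $g$ and there are at most $k$ events}]\le\frac{4k+5}M .
\]
Let $E$ be the expected number of events, which we may assume finite, and take $k=\lfloor6E\rfloor$. By Markov's inequality, the left side is at least $2/3-1/6=1/2$. Hence $E\ge(M-10)/48\ge M/96$.
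\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}]
We specify all candidates at once by giving each pair $x$ the vector $(f_g(x))_g\in\mathbb R^M$. The vector of a state is the coordinatewise maximum over its actions. A row \emph{produces} the vector $r\one+\gamma\cdot(\text{mean vector of the successor})$. Its TD errors are the coordinates of the produced vector minus the vector of the pair.

\emph{Construction for (a) and (b).}
Let $w\ge1$ be an integer with $H\gamma^w\ge1$, and put
\[
B=\lfloor H\gamma^w\rfloor,\qquad M=Bw+1,\qquad c=\frac H2,\qquad h=\frac{c\gamma^{w-1}}B .
\]
Since $H\gamma^w/2\le B\le H\gamma^w$, we have $(1-\gamma)c\le\gamma h\le1$.

There is an absorbing state with reward $-c/H$ and vector $-c\one$. Every other state has a public \emph{quit} action that leads there with reward $-c/H$, and whose vector is also $-c\one$. Copies of this action pad all action sets to size $M$.

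The other states are $[i,l]$ for $i\in\mathbb Z_M$ and $1\le l\le w$. We arrange that their vectors are
\begin{equation}\label{eq:int}
-c\gamma^{l-1}(e_i+e_{i+1}+\dots+e_{i+l-1}).
\end{equation}

For $l\ge2$, the state $[i,l]$ has one fork, with vector \eqref{eq:int}. This dominates quitting. Both of its rows have reward $0$. The row leading to $[i,l-1]$ is wrong only in coordinate $i+l-1$. The row leading to $[i+1,l-1]$ is wrong only in coordinate $i$. These endpoints differ because $l<M$.

The state $[i,1]$ has one fork for each $j\ne i$, with vector
\begin{equation}\label{eq:fork}
\gamma(-h\one+he_j-ce_i).
\end{equation}
Its first row has reward $-\gamma h$ and returns to $[i,1]$. This produces $\gamma(-h\one-ce_i)$, which is wrong only in coordinate $j$. Its second row has reward $0$ and leads to a uniform choice among the states $[j+1+tw,w]$, $0\le t<B$. Their intervals partition $\mathbb Z_M\setminus\{j\}$. So this row produces $\gamma(-h\one+he_j)$, which is wrong only in coordinate $i$.

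We check the maximum at $[i,1]$. In a coordinate $g\ne i$ it equals $0$, attained by the fork $j=g$. In coordinate $i$, every fork gives $-\gamma(h+c)\le-c$, and quitting gives $-c$. So the vector of $[i,1]$ is $-ce_i$, as \eqref{eq:int} requires.

All rewards lie in $[-1,1]$ and all values in $[-H,H]$. In the planted instance, $f_g$ has zero TD error on every row, so $Q^*=f_g$. By \eqref{eq:fork}, distinct candidates are at distance at least $c$. An estimate with error below $c/2=H/4$ therefore identifies $g$.

Take a disjoint union of $d$ independent planted instances, with the product class of size $M^d$. For any one copy, the data of the other copies can be treated as random bits of the protocol. By Lemma~\ref{lem:fork}, the actors of each copy cause at least $M/96$ events in expectation. The expected total is at least
\[
\frac{dM}{96}=\frac{M\ln|\F|}{96\ln M},
\]
and some instance in the support attains this bound.

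For (a), take $w=\lfloor H\rfloor$. Then $\gamma^w\ge1/3$, so $H^2/5\le M\le H^2+1$.

For (b), take the largest $w$ with $H\gamma^w\ge1$. Then $H\gamma^w<1/\gamma<2$, so $B=1$ and all rows are deterministic. Since $1/H\le\ln(1/\gamma)\le1/(H-1)$, we have $(H-1)\ln H\le M\le H\ln H+1$.

In both cases $M\ge20$, $\ln M=\Theta(\ln H)$, and each copy has $\operatorname{poly}(H)$ pairs.

\emph{Construction for (c).}
Let $M\ge20$ be arbitrary. Use maximizing states $D_i$ with vector $-e_i$, minimizing states $U_j$ with vector $e_j$, and an absorbing state of value $0$.

For $i\ne j$, the state $D_i$ has a fork with reward $-\gamma$ and vector $\gamma(-\one+e_j-e_i)$. The state $U_j$ has a fork with reward $\gamma$ and vector $\gamma(\one+e_j-e_i)$. In both forks, the row leading to $U_j$ is wrong only in coordinate $i$, and the row leading to $D_i$ only in coordinate $j$. A public action leads to the absorbing state, with reward $-1$ at $D_i$ and reward $1$ at $U_j$.

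Since $2\gamma\ge1$, the maximum at $D_i$ is $-e_i$ and the minimum at $U_j$ is $e_j$. So $Q^*=f_g$ in the planted instance. Distinct candidates are at distance at least $1$, and Lemma~\ref{lem:fork} applies.

\emph{Construction for (d).}
Let $M\ge20$ be arbitrary, and put $h=H\zeta\le1$ and $c=\gamma H^2\zeta\le H$. Then $\gamma(h+c)=c$.

At a state $U_j$, every action is a public self-loop with reward $0$ and vector $he_j$. Its vector of TD errors is $-\zeta e_j$. A state $D_i$ has one fork for each $j\ne i$, with vector \eqref{eq:fork} and reward $-\gamma h$, leading either to $U_j$ or to $D_i$. The maximum at $D_i$ is $-ce_i$, so these two rows are wrong only in coordinates $i$ and $j$ respectively.

The planted instance satisfies Assumption~\ref{as:real} with $f^\circ=f_g$. By \eqref{eq:comp}, $\|Q^*-f_g\|_\infty\le H\zeta$. Distinct candidates are at distance at least $c$, and $H^2\zeta/3+H\zeta<c/2$ for $H\ge20$. An estimate of $Q^*$ with error at most $H^2\zeta/3$ therefore identifies $g$, and Lemma~\ref{lem:fork} applies.
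\end{proof}

\end{document}
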